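\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\bf A short proof of the LQR theorem for a linear model\\
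of a solid floating on an unbounded viscous fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the well-posedness and infinite horizon LQR
theorems of Tucsnak and Xu. They concern a solid with vertical walls which moves
vertically on an unbounded fluid, governed by the linearized one-dimensional
viscous Saint-Venant equations. In an inner product built from the effective
flux, the generator is the sum of a nonpositive self-adjoint operator and a
bounded one, so that well-posedness follows from the spectral theorem. Viscosity
makes the velocity of the solid square integrable for every square integrable
force. The control problem is then a least squares problem, from which the
feedback law and the minimal solution of the Riccati equation are obtained
directly. No resolvent computation, interpolation argument or stability theorem
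is needed.
\end{abstract}

\noindent{\bf Key words:} floating solid; shallow water equations; effective
flux; Riccati equation.

\tableofcontents

\section{Introduction}

We study the optimal control of a rigid body floating on a shallow layer of
viscous fluid, a simple model for a wave energy converter. Following the approach
of Lannes \cite{La} to floating structures, the pressure below the body is viewed
as a Lagrange multiplier. The viscous model is due to Maity, San Mart\'in,
Takahashi and Tucsnak \cite{MSTT}, who analysed it in a bounded container. For an
unbounded fluid, input-output stability was examined by Vergara-Hermosilla,
Matignon and Tucsnak \cite{VMT}. The well-posedness and LQR theorems stated below
are due to Tucsnak and Xu \cite{TX}. Our contribution is a simpler proof.

The body has unit mass and vertical walls, and it moves only vertically. It lies
over $\cI=[-a,a]$, where $a>0$, and we write $\cE=\R\setminus\cI$. The viscosity
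is $\mu>0$. The unknowns are the height $h$ and flux $q$ of the fluid, the
position $H$ of the body and the pressure $p$ below it. The input $u$ is a
vertical force on the body. With $[f]_x$ denoting the jump of $f$ at $x$, the
linearized equations read, for $t>0$,
\begin{align}
&\partial_t h+\partial_x q=0 &&(x\in\R),\label{mass}\\
&\partial_t q+\partial_x h-\mu\partial_x^2q=0,\qquad p=0 &&(x\in\cE),\label{ext}\\
&\partial_t q+\partial_x p=0,\qquad h=H &&(x\in\cI),\label{int}\\
&[h+p-\mu\partial_xq]_{\pm a}=0,\label{stress}\\
&\ddot H=\int_{\cI}p\dd x+u,\label{newton}\\
&[q]_{\pm a}=0,\qquad \lim_{|x|\to\infty}q=0,\label{flux}\\
&H(0)=H_0,\quad \dot H(0)=G_0,\quad h(0)|_{\cE}=h_0,\quad q(0)=q_0.\label{init}
\end{align}
We write $\cP_k(\cI)$ for the polynomials of degree at most $k$ on $\cI$. The
first result is the following.

\begin{theorem}\label{th1}
Let $T>0$ and $u\in L^2(0,\infty)$, and let
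$(H_0,G_0,h_0,q_0)\in\R^2\times H^1(\cE)\times H^1(\R)$ satisfy
\begin{equation}\label{compat}
q_0(x)=-G_0x+\frac{q_0(a)+q_0(-a)}2\qquad(x\in\cI).
\end{equation}
Then \eqref{mass}--\eqref{init} has exactly one solution such that
\begin{equation}\label{reg}
\begin{gathered}
H\in H^2(0,T),\qquad h\in H^1(0,T;H^1(\cE)),\qquad p\in L^2(0,T;\cP_2(\cI)),\\
q\in H^1(0,T;L^2(\R))\cap C([0,T];H^1(\R))\cap H^1(0,T;\cP_1(\cI))
\cap L^2(0,T;H^2(\cE)).
\end{gathered}
\end{equation}
In these norms, the solution depends continuously on $u$ and on the initial data.
\end{theorem}

The control problem is to minimize
\begin{equation}\label{cost}
J(u)=\int_0^\infty\big(|u(t)|^2+|\dot H(t)|^2\big)\dd t\qquad(u\in L^2(0,\infty)).
\end{equation}

\begin{theorem}\label{th2}
For initial data as in Theorem \ref{th1}, the functional $J$ has exactly one
minimizer in $L^2(0,\infty)$, and this minimizer is given by a linear state
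feedback.
\end{theorem}

Theorem \ref{th3} gives the detailed version, in which the feedback and the
optimal cost are expressed through the minimal solution of an algebraic Riccati
equation. The corresponding statement in \cite[Theorem 5.7]{TX} uses a smaller
state space, for which the control operator is in fact unbounded, so that its
adjoint has to be interpreted. We do this, and prove that version too, in
Corollary \ref{corW}.

The only earlier proof known to us is that of \cite{TX}. It computes the
resolvent and estimates it with the help of six technical lemmas, and then uses
interpolation. For the control problem, it locates the spectrum of a closed loop
generator and appeals to the Arendt--Batty theorem, in order to apply the theory
of Curtain and Oostveen \cite{CO}. We replace these steps by two observations.
\begin{itemize}
\item Adding the square of the norm of the effective flux $q+\mu\partial_xh$ to
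the energy gives an inner product in which the generator is self-adjoint up to a
bounded term.
\item The viscous dissipation below the body equals $2a\mu|\dot H|^2$, so it
controls the output. Hence $J$ is a continuous coercive quadratic functional on
all of $L^2(0,\infty)$, and there is no need to stabilize the system.
\end{itemize}

The ingredients have known origins. The effective flux is the linear form of the
effective velocity behind the estimates of Kanel' \cite{Ka} and of Bresch and
Desjardins \cite{BD}. The pressure is eliminated as in \cite{La,MSTT}, and the
energy balance is the one in \cite[Proposition 5.1]{TX}. The least squares
treatment of stable LQR problems is classical, see Staffans \cite{St} and Weiss
and Weiss \cite{WW}; we prove the case that we need. The only results used without
proof are textbook facts on semigroups, closed forms and self-adjoint operators.

Section \ref{s2} treats the abstract LQR problem. Section \ref{s3} puts the
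equations in operator form, and Section \ref{s4} proves Theorem \ref{th1}. Theorem
\ref{th2} and its detailed versions are proved in Section \ref{s5}.

\section{Background on LQR problems}\label{s2}

From now on all spaces are complex, and inner products are linear in the first
argument. By uniqueness and complex conjugation, real data in Theorems \ref{th1}
and \ref{th2} give real solutions and real minimizers.

Let $A$ generate a $C^0$ semigroup $\T$ on a Hilbert space $X$. For $z_0\in X$ and
locally integrable $f$, the \emph{mild solution}
$z(t)=\T_tz_0+\int_0^t\T_{t-s}f(s)\dd s$ of $\dot z=Az+f$ is the only continuous
function satisfying
\[
\int_0^tz\dd s\in\cD(A),\qquad z(t)=z_0+A\int_0^tz\dd s+\int_0^tf\dd s
\qquad(t\geq0),
\]
see \cite[Proposition 3.1.16]{ABHN}. If $K\in\cL(X)$, then $A+K$, with domain
$\cD(A)$, is also a generator \cite[Chapter 3, Theorem 1.1]{Pa}. The integrated
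equation shows that a term $Kz$ may be counted either in the generator or in the
source.

Given $B\in\cL(\C,X)$ and $C\in\cL(X,\C)$, consider the system
\begin{equation}\label{sys}
\dot z=Az+Bu,\qquad z(0)=z_0,\qquad y=Cz,
\end{equation}
with cost $J(u)=\|u\|_{L^2}^2+\|y\|_{L^2}^2$, where $L^2=L^2(0,\infty)$. A
self-adjoint $\Pi\in\cL(X)$ solves the \emph{algebraic Riccati equation} if
$\Pi\cD(A)\subset\cD(A^*)$ and
\begin{equation}\label{are}
A^*\Pi z+\Pi Az-\Pi BB^*\Pi z+C^*Cz=0\qquad(z\in\cD(A)).
\end{equation}
By polarization and the definition of $A^*$, this is equivalent to
\begin{equation}\label{areq}
2\Re\langle\Pi z,Az\rangle-|B^*\Pi z|^2+|Cz|^2=0\qquad(z\in\cD(A)).
\end{equation}

\begin{proposition}\label{lqr}
Assume that, for some $c>0$, the mild solutions of \eqref{sys} satisfy
\begin{equation}\label{stable}
\|y\|_{L^2}^2\leq c\big(\|z_0\|^2+\|u\|_{L^2}^2\big)\qquad(z_0\in X,\ u\in L^2).
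\end{equation}
Then \eqref{are} has a minimal self-adjoint nonnegative solution $P\in\cL(X)$. For
each $z_0\in X$, the cost $J$ has exactly one minimizer $u_*\in L^2$. If $z_*$ is
the corresponding state, then
\[
u_*(t)=-B^*Pz_*(t)\quad(t\geq0),\qquad J(u_*)=\langle Pz_0,z_0\rangle .
\]
\end{proposition}

\begin{proof}
\emph{The minimizer.} We have $y=\Psi z_0+\F u$, where
$(\Psi z_0)(t)=C\T_tz_0$ and $\F$ is convolution with $g=\Psi B1$. By
\eqref{stable}, $\Psi\in\cL(X,L^2)$ and $\F\in\cL(L^2)$. Since
$I+\F\F^*\geq I$, the equations
\begin{equation}\label{opt}
y_*=\Psi z_0+\F u_*,\qquad u_*=-\F^*y_*
\end{equation}
have exactly one solution, with $y_*=(I+\F\F^*)^{-1}\Psi z_0$. They give
$J(u_*+v)=J(u_*)+\|v\|_{L^2}^2+\|\F v\|_{L^2}^2$, so $u_*$ is the unique minimizer.
The operator $P=\Psi^*(I+\F\F^*)^{-1}\Psi$ is bounded, self-adjoint and
nonnegative, and
\begin{equation}\label{P}
Pz_0=\Psi^*y_*,\qquad
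J(u_*)=\langle(I+\F\F^*)y_*,y_*\rangle_{L^2}=\langle Pz_0,z_0\rangle .
\end{equation}

\emph{The feedback.} Let $S_ty=y(t+\cdot)$. Testing against compactly supported
inputs and using Fubini's theorem, we get
\begin{equation}\label{Fstar}
(\F^*y)(t)=\langle S_ty,g\rangle_{L^2}=B^*\Psi^*S_ty\qquad(y\in L^2).
\end{equation}
In particular $\F^*$ commutes with $S_t$. As \eqref{sys} is time invariant, it
follows that $(S_tu_*,S_ty_*)$ solves \eqref{opt} with $z_*(t)$ in place of $z_0$.
Applying \eqref{P} to this initial state gives $Pz_*(t)=\Psi^*S_ty_*$ and
\begin{equation}\label{tail}
\langle Pz_*(t),z_*(t)\rangle=\int_t^\infty\big(|u_*|^2+|y_*|^2\big)\dd s.
\end{equation}
By \eqref{Fstar}, $u_*(t)=-B^*\Psi^*S_ty_*=-B^*Pz_*(t)$.

\emph{The Riccati equation.} Thus $z_*$ is a trajectory of the semigroup generated
by $A-BB^*P$, and it is of class $C^1$ when $z_0\in\cD(A)$. Differentiating
\eqref{tail} at $t=0$ gives \eqref{areq} for $P$.

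\emph{Minimality.} Let $\Pi\geq0$ solve \eqref{areq}, let $z$ be the trajectory of
$A-BB^*\Pi$ starting at $z_0\in\cD(A)$, and put $u=-B^*\Pi z$. Then
$\frac{\rm d}{{\rm d}t}\langle\Pi z,z\rangle=-|u|^2-|Cz|^2$. Hence $u\in L^2$ and
$\langle Pz_0,z_0\rangle\leq J(u)\leq\langle\Pi z_0,z_0\rangle$. By density,
$P\leq\Pi$.
\end{proof}

\section{Operator form of the equations}\label{s3}

We keep the height and the flux as functions on the whole line. Primes denote
derivatives in $x$, and $(\cdot,\cdot)$ is the inner product of $L^2(\R)$. Set
\begin{align*}
\cH&=\{h\in L^2(\R)\ :\ h|_{\cE}\in H^1(\cE),\ h|_{\cI}\text{ is constant}\},\\
\cQ&=\{q\in L^2(\R)\ :\ q|_{\cI}\text{ is affine}\},\qquad \cV=\cQ\cap H^1(\R).
\end{align*}
We give $\cH$ the norm of $H^1(\cE)\times\C$ and $\cV$ the norm of $H^1(\R)$. For
$q\in\cQ$, let $\ell(q)$ be minus the slope of $q$ on $\cI$. The inner product on
$\cQ$ is that of the kinetic energy,
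\[
\langle q,\varphi\rangle_{\cQ}=(q,\varphi)+\ell(q)\overline{\ell(\varphi)} .
\]
The space $\cV$ is dense in $\cQ$. Indeed, each $q\in\cQ$ agrees on $\cI$ with an
element of $\cV$, and the difference is a limit in $L^2$ of functions in
$C_c^\infty(\cE)$.

The next lemma eliminates the pressure.

\begin{lemma}\label{pressure}
For $k\in\cH$ and $u\in\C$ there is exactly one $p=p[k,u]\in\cP_2(\cI)$, extended
by zero to $\cE$, such that
\[
k+p\in H^1(\R),\qquad p''=\int_{\cI}p\dd x+u\quad\text{on }\cI .
\]
The map $(k,u)\mapsto p$ is linear and bounded. Hence there are
$\Gamma\in\cL(\cH,\cQ)$ and $b\in\cQ$ with $-(k+p)'=-\Gamma k+bu$. They satisfy
$\Gamma k=k'$ on $\cE$ and
\begin{equation}\label{green}
\langle\Gamma k,\varphi\rangle_{\cQ}=-(k,\varphi'),\qquad
\langle b,\varphi\rangle_{\cQ}=\overline{\ell(\varphi)}\qquad(\varphi\in\cV).
\end{equation}
\end{lemma}

\begin{proof}
Write $p=r+\frac\gamma2(x^2-a^2)$ with $r$ affine. Continuity of $k+p$ at $\pm a$
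determines $r$ from the two jumps of $k$. The second condition then reads
$(1+\frac{2a^3}3)\gamma=\int_{\cI}r\dd x+u$, which determines $\gamma$. The
function $f=-(k+p)'$ equals $-k'$ on $\cE$ and $-p'$ on $\cI$, so $f\in\cQ$ and
$\ell(f)=p''$. Since $\varphi'=-\ell(\varphi)$ on $\cI$, integration by parts gives
\[
\langle f,\varphi\rangle_{\cQ}
=(k+p,\varphi')+\Big(\int_{\cI}p\dd x+u\Big)\overline{\ell(\varphi)}
=(k,\varphi')+u\,\overline{\ell(\varphi)} .\qedhere
\]
\end{proof}

Define the spaces
\[
X=\cH\times\cQ,\qquad W=\cH\times\cV,\qquad
Z=\{(h,q)\in W\ :\ q|_{\cE}\in H^2(\cE)\},
\]
with their natural norms. Note that $(h,q)\in W$ lies in $Z$ exactly when
$q'\in\cH$. For $z=(h,q)$, put
\begin{equation}\label{ops}
Az=\big(-q',\,-\Gamma(h-\mu q')\big),\quad\cD(A)=Z,\qquad
Bu=(0,bu),\qquad Cz=\ell(q).
\end{equation}
Then $A\in\cL(Z,X)$, $B\in\cL(\C,X)$ and $C\in\cL(X,\C)$. These are the spaces and
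operators of \cite[Section 3]{TX}, where $z$ is described by $h|_{\cI}$,
$h|_{\cE}$, $q|_{\cE}$ and the two endpoint values of $q|_{\cI}$. Finally, let
\[
\cS_T=H^1(0,T;X)\cap C([0,T];W)\cap L^2(0,T;Z).
\]
For data as in Theorem \ref{th1}, extend $h_0$ to $\cI$ by $H_0$ and set
$z_0=(h_0,q_0)$. Condition \eqref{compat} says that $z_0\in W$ and
$\ell(q_0)=G_0$.

\begin{proposition}\label{equiv}
The functions $(H,h,q,p)$ satisfy \eqref{mass}--\eqref{init} and \eqref{reg} if and
only if $z=(h,q)$ belongs to $\cS_T$ and
\[
\dot z=Az+Bu,\qquad z(0)=z_0,\qquad H=h|_{\cI},\qquad p=p[h-\mu q',u].
\]
In that case $\dot H=Cz$, and the norms in \eqref{reg} are bounded by a constant
times $\|z\|_{\cS_T}+\|u\|_{L^2}$.
\end{proposition}

\begin{proof}
If $h=H$ on $\cI$ and \eqref{reg} holds, then $z\in\cS_T$. So we may assume
$z\in\cS_T$ in both directions, and \eqref{flux} then holds because
$q(t)\in H^1(\R)$. Equation \eqref{mass} is the first component of
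$\dot z=Az+Bu$. On $\cI$ it reads $\dot H=\ell(q)$, which gives $H\in H^2(0,T)$ and
$\dot H(0)=\ell(q(0))$.

For almost every $t$, the function $k=h-\mu q'$ lies in $\cH$, so it is constant
on $\cI$. With $p=0$ on $\cE$, equations \eqref{ext}--\eqref{stress} therefore say
that $k+p\in H^1(\R)$ and $\dot q=-(k+p)'$. When this holds,
$\ddot H=\ell(\dot q)=p''$, so \eqref{newton} becomes $p''=\int_{\cI}p\dd x+u$. By
Lemma \ref{pressure}, these conditions together are equivalent to $p=p[k,u]$ and
$\dot q=-\Gamma k+bu$. The bounds follow from $\dot H=\ell(q)$ and the boundedness
of $p[\cdot,\cdot]$.
\end{proof}

\section{Generation and well-posedness}\label{s4}

The \emph{effective flux} of $z=(h,q)$ is $q+\mu\Gamma h$. Its usefulness comes
from a cancellation: by \eqref{ops}, the effective flux of $Az$ is just
$-\Gamma h$. For $z=(h,q)$ and $w=(k,\varphi)$ in $X$, set
\begin{equation}\label{ip}
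\langle z,w\rangle_X=2(h,k)+\langle q,\varphi\rangle_{\cQ}
+\langle q+\mu\Gamma h,\ \varphi+\mu\Gamma k\rangle_{\cQ}.
\end{equation}
Since $\Gamma$ is bounded and $\Gamma h=h'$ on $\cE$, the associated norm is
equivalent to the product norm. We use it from now on.

We recall the representation theorem for forms \cite[Chapter VI, Theorems 2.1 and
2.23]{Kato}. Let $d$ be a nonnegative Hermitian form on a dense subspace $W$ of
$X$, and suppose that $W$ is complete for the norm $(\|z\|_X^2+d(z,z))^{1/2}$. Let
$\cD(L)$ consist of those $z\in W$ for which $d(z,\cdot)$ is continuous in the
norm of $X$, and define $Lz$ by $d(z,w)=\langle Lz,w\rangle_X$. Then $L$ is
self-adjoint and nonnegative, $\cD(L^{1/2})=W$, and $d(z,z)=\|L^{1/2}z\|_X^2$.

\begin{proposition}\label{split}
We have $A=K-L$, where $K\in\cL(X)$ is skew-adjoint and $L$ is self-adjoint and
nonnegative, with $\cD(L)=Z$ and $\cD(L^{1/2})=W$, the norms being equivalent. In
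particular, $A$ generates a $C^0$ semigroup $\T$ on $X$.
\end{proposition}

\begin{proof}
For $z=(h,q)\in Z$ and $w=(k,\varphi)\in W$, the cancellation above and
\eqref{green} give
\begin{align}
\langle Az,w\rangle_X
&=-2(q',k)-\langle\Gamma(h-\mu q'),\varphi\rangle_{\cQ}
-\langle\Gamma h,\varphi+\mu\Gamma k\rangle_{\cQ}\notag\\
&=\underbrace{2\langle q,\Gamma k\rangle_{\cQ}
-2\langle\Gamma h,\varphi\rangle_{\cQ}}_{\langle Kz,w\rangle_X}
-\underbrace{\big(\mu(q',\varphi')
+\mu\langle\Gamma h,\Gamma k\rangle_{\cQ}\big)}_{d(z,w)}.\label{key}
\end{align}
The first form is bounded and skew-Hermitian on $X$, so it defines a bounded
skew-adjoint operator $K$. The form $d$ is Hermitian and nonnegative on the dense
subspace $W$, and $\|z\|_X^2+d(z,z)$ is equivalent to $\|z\|_W^2$. Let $L$ be the
operator associated with $d$.

By \eqref{key}, $Z\subset\cD(L)$ and $L=K-A$ on $Z$. Conversely, let
$(h,q)\in\cD(L)$. Taking $w=(0,\varphi)$ with $\varphi\in C_c^\infty(\cE)$, we get
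$|(q',\varphi')|\leq c\|\varphi\|_{L^2(\cE)}$, so $q|_{\cE}\in H^2(\cE)$. Thus
$\cD(L)=Z$, and the norms are equivalent by the open mapping theorem. Finally,
$-L$ is a generator by the spectral theorem, and hence so is $K-L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Proposition \ref{equiv}, it is enough to show that, for $z_0\in W$ and
$u\in L^2$, the problem $\dot z=Az+Bu$, $z(0)=z_0$ has exactly one solution in
$\cS_T$, and that
\begin{equation}\label{maxreg}
\|z\|_{\cS_T}\leq c_T\big(\|z_0\|_W+\|u\|_{L^2}\big).
\end{equation}
Any solution in $\cS_T$ is a mild solution, which gives uniqueness.

Let $z$ be the mild solution. It is also the mild solution of $\dot z+Lz=f$, where
$f=Kz+Bu$. The norms of $z$ in $C([0,T];X)$ and of $f$ in $L^2(0,T;X)$ are at most
$c_T(\|z_0\|_X+\|u\|_{L^2})$. Let $E_n$ be the spectral projection of $L$ for
$[0,n]$. Then $z_n=E_nz$ tends to $z$ in $C([0,T];X)$. As $L$ is bounded on the
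range of $E_n$, we have $z_n\in\cS_T$ and $\dot z_n+Lz_n=E_nf$. Taking squared
norms and integrating gives
\[
\int_0^t\big(\|\dot z_n\|_X^2+\|Lz_n\|_X^2\big)\dd s+\|L^{1/2}z_n(t)\|_X^2
=\|E_nL^{1/2}z_0\|_X^2+\int_0^t\|E_nf\|_X^2\dd s .
\]
The same identity holds for $z_n-z_m$, with $E_n-E_m$ in place of $E_n$. Hence
$(z_n)$ is a Cauchy sequence in $\cS_T$. In the limit we obtain $z\in\cS_T$, the
equation $\dot z+Lz=f$ and the bound \eqref{maxreg}.
\end{proof}

\section{Optimal control}\label{s5}

\subsection{The energy estimate}

\begin{proposition}\label{energy}
The operators \eqref{ops} satisfy \eqref{stable}. More precisely, for $z_0\in X$
and $u\in L^2$,
\[
a\mu\,\|y\|_{L^2}^2\leq\frac12\|z_0\|_X^2+\frac1{4a\mu}\|u\|_{L^2}^2 .
\]
\end{proposition}

\begin{proof}
Suppose first that $z_0\in W$, so that $z=(h,q)\in\cS_T$ for every $T$. Let
$E=\frac12(h,h)+\frac12\|q\|_{\cQ}^2$. By \eqref{green},
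\[
\dot E=\Re\big[-(q',h)+(h-\mu q',q')+u\overline y\big]
=-\mu(q',q')+\Re(u\overline y).
\]
Since $q'=-y$ on $\cI$, we have $(q',q')\geq2a|y|^2$. Therefore
\[
\dot E\leq-2a\mu|y|^2+|u||y|\leq-a\mu|y|^2+\frac{|u|^2}{4a\mu}.
\]
Integrating, and using $E(T)\geq0$ and $E(0)\leq\frac12\|z_0\|_X^2$, gives the
asserted bound for $\int_0^T|y|^2\dd t$. For fixed $T$, this extends to $z_0\in X$
by density. Now let $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

Theorem \ref{th2} is contained in the following statement.

\begin{theorem}\label{th3}
For the operators \eqref{ops}, the Riccati equation \eqref{are} has a minimal
self-adjoint nonnegative solution $P\in\cL(X)$. For initial data as in Theorem
\ref{th1}, the cost \eqref{cost} is finite on $L^2(0,\infty)$ and has exactly one
minimizer $u_*$. If $z_*$ is the corresponding state, then
\[
u_*(t)=-B^*Pz_*(t)\quad(t\geq0),\qquad J(u_*)=\langle Pz_0,z_0\rangle_X .
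\]
The same statement holds for any equivalent inner product on $X$.
\end{theorem}

\begin{proof}
By Proposition \ref{equiv}, $\dot H=Cz$, so \eqref{cost} is the cost of the system
\eqref{sys}. The hypotheses of Proposition \ref{lqr} hold by Propositions
\ref{split} and \ref{energy}, and they are unaffected by an equivalent change of
inner product.
\end{proof}

\subsection{The Riccati equation in the smaller state space}

In \cite[Theorem 5.7]{TX} the state space is $W$, the generator is the part $A_W$
of $A$ in $W$, with $\cD(A_W)=\{z\in Z:Az\in W\}$, and $B$ is treated as an
element of $\cL(\C,W)$. However, Lemma \ref{pressure} gives
$b=-x/(1+\frac{2a^3}3)$ on $\cI$ and $b=0$ on $\cE$. This function jumps at
$\pm a$, so $B1\notin W$, and $B$ has to be read as an unbounded control operator
for $W$.

Fix any Hilbert norm on $W$ equivalent to the natural one, and let $j:W\to X$ be
the inclusion. Its adjoint $j^*:X\to W$ is injective, because $W$ is dense in $X$.
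The range of $j^*$ consists of those $w$ for which $\langle w,\cdot\rangle_W$
extends continuously to $X$, and can thus be evaluated at $B1$. Accordingly, the
adjoint of $B$ relative to $W$ is
\[
B_W^*(j^*x)=B^*x\qquad(x\in X).
\]
We say that a self-adjoint $\Pi_0\in\cL(W)$ solves the Riccati equation in $W$ if,
for every $z\in\cD(A_W)$, the term $B_W^*\Pi_0z$ is defined and
\begin{equation}\label{areW}
2\Re\langle\Pi_0z,A_Wz\rangle_W-|B_W^*\Pi_0z|^2+|Cz|^2=0 .
\end{equation}

\begin{corollary}\label{corW}
The operator $P_0=j^*Pj\in\cL(W)$ is the minimal self-adjoint nonnegative solution
of the Riccati equation in $W$. For initial data as in Theorem \ref{th1},
\[
u_*(t)=-B_W^*P_0z_*(t)\quad(t\geq0),\qquad J(u_*)=\langle P_0z_0,z_0\rangle_W .
\]
\end{corollary}

\begin{proof}
We have $\langle P_0z,w\rangle_W=\langle Pz,w\rangle_X$ for $z,w\in W$, and
$B_W^*P_0=B^*Pj$. So everything except minimality is a restatement of Theorem
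\ref{th3}.

Let $\Pi_0\geq0$ be a solution, let $z_0\in\cD(A^2)$, and put $z(t)=\T_tz_0$. Then
$z$ is of class $C^1$ in $W$ and takes values in $\cD(A^2)\subset\cD(A_W)$. By
\eqref{key} and \eqref{areW},
\[
\frac{\rm d}{{\rm d}t}\|z\|_X^2=-2d(z,z),\qquad
\frac{\rm d}{{\rm d}t}\langle\Pi_0z,z\rangle_W\geq-|Cz|^2 .
\]
The first relation gives $\int_0^1\|z\|_W^2\dd t\leq c\|z_0\|_X^2$. Integrating the
second over $(0,t)$ and averaging over $t\in(0,1)$, we get
\[
\langle\Pi_0z_0,z_0\rangle_W
\leq\int_0^1\big(\|\Pi_0\|\,\|z\|_W^2+|Cz|^2\big)\dd t\leq c'\|z_0\|_X^2 .
\]
Now $\cD(A^2)$ is dense in $\cD(A)=\cD(L)$, hence in $W=\cD(L^{1/2})$. It follows
that $\Pi_0=j^*\Pi j$ for some self-adjoint nonnegative $\Pi\in\cL(X)$. Equation
\eqref{areW} is then \eqref{areq} for $\Pi$ on $\cD(A_W)$, and it extends to
$\cD(A)$ by density. Thus $\Pi\geq P$ by Theorem \ref{th3}, and so $\Pi_0\geq P_0$.
\end{proof}

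Since the gain $B_W^*P_0$ is bounded on $W$, polarization of \eqref{areW} also
gives the operator form of the equation. Namely,
$P_0\cD(A_W)\subset\cD(A_W^*)$ and, with all adjoints taken in $W$,
\[
A_W^*P_0z+P_0A_Wz-(B_W^*P_0)^*(B_W^*P_0)z+(Cj)^*(Cj)z=0\qquad(z\in\cD(A_W)).
\]

\end{document}
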